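# From specificity to rational closure in DLs: a direct proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Gliozzi (2016) equips the models of $\mathcal{ALC}$ with typicality with one preference relation per aspect. Her main theorem says that the minimal canonical models of this enriched semantics satisfy the rational closure of the TBox. We give a short proof from the definitions, by a single induction on the rank of a concept. It uses neither the minimality of the model nor the semantic characterization of rational closure. The proof covers every knowledge base if canonicity refers to consistency in rational models. If it refers to consistency in enriched models, as in the original statement, the proof covers every knowledge base for which the two notions of consistency agree. We show that they agree when the ABox has no typicality assertions, and that with such assertions the original statement can fail.

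## Introduction

In (Gliozzi 2016) a semantics with several preference relations is proposed in order to strengthen rational closure (Lehmann and Magidor 1992), in its version for $\mathcal{ALC}$ (Giordano et al. 2015). The motivation can be seen in the following statements:

> **Typical mammals live on land**
>
> **Typical mammals breathe air**
>
> **Whales are mammals**
>
> **Typical whales do not live on land**

Rational closure treats whales as exceptional mammals, and so does not conclude that they breathe air. The *enriched models* of Gliozzi compare individuals separately on each aspect, here habitat and breathing. They also have a global preference relation, subject to a specificity condition: violating a default about whales is worse than violating defaults about mammals.

The main result of that paper, its Theorem 3, is that no conclusion of rational closure is lost in the minimal canonical enriched models. The proof sketched there builds a second model on the same domain and compares the two orders element by element. It relies on four things:

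1. the characterization of rational closure by minimal canonical models (Giordano et al. 2015);
2. the correspondence between the levels of those models and the stages of the closure construction;
3. the minimality of the enriched model;
4. the claim, stated without proof, that rational and enriched models make the same concepts consistent.

Here we dispense with the first three. We show directly that a concept of finite rank has an instance below all instances of concepts of higher rank. The argument needs only two operations on models: moving one element to the bottom, and placing one model above another.

We prove the fourth claim in a few lines for ABoxes without assertions of the form $\mathbf T(C)(a)$. The original syntax allows these assertions, and in their presence both the claim and the literal statement of the theorem can fail (Example 2). Our proof applies to every knowledge base for which the claim is true.

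We first recall rational closure, then describe enriched models, and then prove the theorem.

## The operator T and Rational Closure

Throughout, a *concept* is an $\mathcal{ALC}$ concept, with no occurrence of $\mathbf T$. A knowledge base $K=(\mathit{TBox},\mathit{ABox})$ consists of two finite sets. The TBox contains *strict inclusions* $C\sqsubseteq D$ and *defaults* $\mathbf T(B)\sqsubseteq A$, where $B$ is called the *antecedent*. The ABox contains assertions $C(a)$ and $R(a,b)$, and *typicality assertions* $\mathbf T(C)(a)$.

**Definition 1 (Rational models).** A *preference relation* is an irreflexive, transitive, well-founded relation that is modular: $x<y$ implies $x<z$ or $z<y$, for every $z$. A *rational model* $\mathcal M=\langle\Delta,<,I\rangle$ is an $\mathcal{ALC}$ interpretation with a preference relation on its domain, in which $(\mathbf T(C))^I=\min_<(C^I)$. It is a model of $K$ if it satisfies all inclusions and assertions of $K$.

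We say that $x$ is *below* $y$ when $x<y$. Let $k_{\mathcal M}(x)$ be the height of $x$ in $<$, which in general is an ordinal. By modularity, $x<y$ iff $k_{\mathcal M}(x)<k_{\mathcal M}(y)$. For an ordinal-valued function $f$ on $\Delta$ and a concept $C$ with instances, $f(C)$ denotes the least value of $f$ on $C^I$. In particular, this defines $k_{\mathcal M}(C)$.

An element *violates* $\mathbf T(B)\sqsubseteq A$ if it belongs to $(B\sqcap\neg A)^I$. This does not depend on the order. The meaning of $\mathbf T$ can be restated as follows.

> **(1)** A default holds in $\mathcal M$ iff each element violating it has an instance of its antecedent below it.

**Definition 2 (Rank of a concept).** A concept $C$ is *exceptional* for a TBox $E$ if every rational model of $E$ satisfies $\mathbf T(\top)\sqsubseteq\neg C$. Let $E_0=\mathit{TBox}$. Let $E_{i+1}$ consist of the strict inclusions of the TBox and those defaults of $E_i$ whose antecedent is exceptional for $E_i$. Then $\mathit{rank}(C)$ is the least $i\in\mathbb N$ such that $C$ is not exceptional for $E_i$, or $\infty$ if there is none.

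Unfolding this definition gives:

> **(2)** A default of $K$ belongs to $E_i$ iff its antecedent has rank at least $i$.

**Definition 3 (Rational closure of TBox).** The set $\overline{\mathit{TBox}}$ consists of:

- the strict inclusions that hold in all rational models of $K$;
- the inclusions $\mathbf T(C)\sqsubseteq D$ with $\mathit{rank}(C)<\mathit{rank}(C\sqcap\neg D)$;
- the inclusions $\mathbf T(C)\sqsubseteq D$ with $\mathit{rank}(C)=\infty$.

## Models with several preference relations

The *aspects* are the concepts occurring in $K$. The following definition combines Definitions 7 and 8 of (Gliozzi 2016).

**Definition 4 (Enriched models of K).** An *enriched model* of $K$ is a rational model $\mathcal M=\langle\Delta,<,I\rangle$ of $K$ together with a preference relation $<_A$ for each aspect $A$. Each default $\mathbf T(B)\sqsubseteq A$ of $K$ must satisfy $\min_{<_A}(B^I)\subseteq A^I$. Moreover, $x<y$ must hold in each of these cases:

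- **(a)** $x<_A y$ for some aspect $A$, and $y<_{A'}x$ for no aspect $A'$;
- **(b)** $y$ violates some default of $K$, and whenever $x$ violates a default of $K$ with antecedent $B$, $y$ violates one with an antecedent $B'$ such that $k_{\mathcal M}(B)<k_{\mathcal M}(B')$.

That paper uses two notions of canonicity, in its Definitions 5 and 11. We give them separate names, and replace each finite set of concepts by its conjunction.

**Definition 5 (Canonical models).** A concept is *R-consistent* if it has an instance in some rational model of $K$, and *E-consistent* if it has an instance in some enriched model of $K$. A model of $K$ is *R-canonical* (respectively, *E-canonical*) if every R-consistent (respectively, E-consistent) concept has an instance in it.

Every E-consistent concept is R-consistent. For the converse we use a least ranking, as in System Z (Pearl 1990).

**Proposition 1.** *If the ABox has no typicality assertions, every R-consistent concept is E-consistent.*

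**Proof.** We turn a rational model $\mathcal M=\langle\Delta,<,I\rangle$ of $K$ into an enriched one without changing the extension of any concept.

Call an ordinal-valued function $f$ on $\Delta$ *admissible* if $f(B)<f(x)$ whenever $x$ violates a default of $K$ with antecedent $B$. By (1), $k_{\mathcal M}$ is admissible. The pointwise minimum $g$ of all admissible functions is admissible too: given such $x$ and $B$, an admissible $f$ with $f(x)=g(x)$ yields $g(B)\le f(B)<g(x)$. Furthermore, with $\max\emptyset=0$,

$$g(x)=\max\{\,g(B)+1 : x\text{ violates a default of }K\text{ with antecedent }B\,\}.$$

Indeed, admissibility gives $\ge$. If the inequality were strict, lowering $g(x)$ to the right-hand side would give a smaller admissible function.

Order $\Delta$ by the values of $g$, and use this order as the global relation and as every $<_A$. The defaults hold for all these relations by (1). The strict inclusions and the ABox do not involve the order. Condition (a) is immediate. Finally, heights of concepts in the new order compare as their $g$-values do. So the premise of (b) says that the displayed maximum is smaller for $x$ than for $y$, that is, $g(x)<g(y)$. ∎

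## Relation with rational closure

**Theorem 1.** *For every knowledge base $K$, every R-canonical enriched model of $K$ satisfies all inclusions in $\overline{\mathit{TBox}}$.*

**Proof.** Let $\mathcal M$ be such a model. We use only its underlying rational model $\langle\Delta,<,I\rangle$ and condition (b). We start with an observation, valid for each $i\in\mathbb N$.

> **(3)** If $y\in C^I$ and $\mathit{rank}(C)>i$, then $y$ violates a default of $E_i$.

Otherwise, move $y$ to a new level below all other elements. Each element violating a default of $E_i$ differs from $y$, and so keeps everything that was below it. By (1), the result is a rational model of $E_i$. In it $y$ is an instance of both $\mathbf T(\top)$ and $C$, so $\mathit{rank}(C)\le i$, a contradiction.

Next we prove the following by strong induction on $i\in\mathbb N$.

> **(4)** If $\mathit{rank}(C)=i$, then $C$ has an instance in $\mathcal M$ that is below every instance of every concept of rank greater than $i$.

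Let $F$ be the conjunction of $C$ and of the concepts $\neg B\sqcup A$, for all defaults $\mathbf T(B)\sqsubseteq A$ of $E_i$. Since $C$ is not exceptional for $E_i$, some rational model $\mathcal N$ of $E_i$ has an instance of $C$ with nothing below it. By (1), this element is an instance of $F$.

Form the disjoint union of $\mathcal M$ and $\mathcal N$, keeping both orders and placing all of $\mathcal M$ below all of $\mathcal N$. Interpret the individual names as in $\mathcal M$. The resulting order is a preference relation. No role connects the two parts, so each element satisfies the same concepts as before. The union is a rational model of $K$:

- The inclusions of $E_i$, which include all the strict ones, hold in both parts. They therefore hold in the union, using (1) for the defaults.
- Any other default holds in $\mathcal M$, and by (2) its antecedent has rank less than $i$. By induction the antecedent has an instance in $\mathcal M$, which is below all of $\mathcal N$. So the default holds by (1).
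- The ABox holds, typicality assertions included, since nothing new is below an element of $\mathcal M$.

Thus $F$ is R-consistent, and so it has an instance $x$ in $\mathcal M$.

Let $y$ be an instance in $\mathcal M$ of a concept of rank greater than $i$. By (3) and (2), $y$ violates a default whose antecedent $B'$ has rank at least $i$. Since $x\in F^I$, every default of $K$ violated by $x$ has an antecedent $B$ of rank less than $i$. The induction hypothesis for $B$ gives $k_{\mathcal M}(B)<k_{\mathcal M}(B')$. Hence $x<y$ by (b), which proves (4).

We can now check the three kinds of inclusion in Definition 3. The strict ones hold because $\mathcal M$ is a rational model of $K$.

If $\mathit{rank}(C)<\mathit{rank}(C\sqcap\neg D)$, then by (4) no instance of $C\sqcap\neg D$ is minimal in $C^I$. So $\mathbf T(C)\sqsubseteq D$ holds.

For the last kind, it suffices to show that concepts of infinite rank have no instances. Otherwise, let $y$ be minimal among all their instances, and let $i$ exceed every finite rank of an antecedent in $K$. By (3) and (2), $y$ violates a default whose antecedent has infinite rank. By (1), that antecedent has an instance below $y$, contradicting the choice of $y$. ∎

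The original theorem concerns only the minimal models.

**Definition 6 (Minimal enriched models).** Among the enriched models of $K$ over a fixed $\mathcal{ALC}$ interpretation, keep those whose heights for the relations $<_A$ are minimal in the pointwise order. The *minimal* models are those among them whose heights for $<$ are minimal in the pointwise order.

**Corollary 1 (Theorem 3 of Gliozzi 2016, with its hypothesis made explicit).** *Suppose that the ABox of $K$ has no typicality assertions or, more generally, that every R-consistent concept is E-consistent. Then every inclusion in $\overline{\mathit{TBox}}$ holds in all E-canonical enriched models of $K$, and in particular in the minimal ones.*

**Proof.** By Proposition 1, the first hypothesis implies the second. Under the second, every E-canonical model is R-canonical, and Theorem 1 applies. ∎

The two examples below are not needed for the proof. The first shows that minimization adds conclusions, so that the strengthening is proper. In both, $P$ and $Q$ are concept names.

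**Example 1.** Let $\mathit{TBox}=\{\mathbf T(\top)\sqsubseteq P,\ \mathbf T(\top)\sqsubseteq Q\}$, with an empty ABox. Both $\neg P$ and $\neg P\sqcap\neg Q$ have rank 1, so $\mathbf T(\neg P)\sqsubseteq Q$ is not in $\overline{\mathit{TBox}}$.

In an enriched model, instances of $\neg P$ have height at least 1 for $<_P$, and instances of $\neg Q$ have height at least 1 for $<_Q$. Over the same interpretation, these bounds are attained, with all other aspect heights 0, by a model whose global order counts violated defaults. So every minimal model has exactly these aspect heights. Condition (a) then puts the instances of $\neg P\sqcap Q$ below those of $\neg P\sqcap\neg Q$. An E-canonical model has an instance of $\neg P\sqcap Q$. Hence $\mathbf T(\neg P)\sqsubseteq Q$ holds in all minimal E-canonical enriched models.

The second example shows that the hypothesis of Corollary 1 cannot be dropped.

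**Example 2.** Let $\mathit{TBox}=\{\mathbf T(\top)\sqsubseteq P\}$ and $\mathit{ABox}=\{\mathbf T(Q)(a),\ \neg P(a)\}$. We have $\mathit{rank}(Q)=0<\mathit{rank}(Q\sqcap\neg P)$, so $\mathbf T(Q)\sqsubseteq P$ is in $\overline{\mathit{TBox}}$. Yet $a$ refutes this inclusion in every model of $K$. It remains to exhibit a minimal E-canonical enriched model.

In every enriched model of $K$, condition (b) puts all instances of $P$ below $a^I$. Since $a^I$ is minimal in $Q^I$, the model satisfies $Q\sqsubseteq\neg P$. By a disjoint union, take an $\mathcal{ALC}$ model of $Q\sqsubseteq\neg P$ with an instance of every concept satisfiable under this inclusion. Interpret $a$ as an instance of $Q$. Let both $<$ and $<_P$ give height 0 to the instances of $P$ and height 1 to the rest, and let the other aspect relations be empty.

The premises of (a) and (b) each hold exactly when $x\in P^I$ and $y\notin P^I$, and all instances of $Q$ have the same height. So this is an enriched model of $K$, and it is E-canonical by construction. It is minimal because its only nonzero heights equal 1 and are forced by the default.

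Here $P\sqcap Q$ is not E-consistent, but it is R-consistent: put one of its instances at height 1 beside $a$, above an instance of $P\sqcap\neg Q$. Thus the second part of Theorem 2 of (Gliozzi 2016) also fails for this $K$.

## Conclusions and Related Works

Condition (b) and R-canonicity are enough for a model to satisfy rational closure. The aspect relations and their minimization matter only for the conclusions that go beyond it. With E-canonicity the same holds for ABoxes without typicality assertions, but not for all ABoxes.

The closest earlier argument is that of (Gliozzi 2016). The idea of applying (b) inside an induction, by comparing the antecedents of violated defaults, comes from there. What changes is the induction hypothesis. Statement (4) speaks about concepts in the given model, and it supplies both the instances needed to combine two models and the inequalities needed in (b). This removes the auxiliary minimal model, the results about it, and the separate base case.

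In (Giordano and Gliozzi 2018a) a strengthening of rational closure is obtained for minimal canonical *S-enriched* models, in which (b) is replaced by a different specificity condition. Setting every aspect relation equal to the global one, as in Proposition 1, is taken from that paper. Under (b) the global order must be changed as well. In (Giordano and Gliozzi 2018b) the order of rational closure is a component of the model, and ABoxes have no typicality assertions. In (Giordano and Gliozzi 2019) the multipreference semantics is related, in the propositional case, to the minimal fixed points of an operator.

The elementary tools are also known. The least ranking and its equation go back to Pearl (1990), and Lehmann and Magidor (1992) have a related construction. Models are combined in similar ways in the semantic analyses of rational closure for DLs (Giordano et al. 2015; Britz et al. 2019). Lehmann (1995) compares violated defaults to show that lexicographic closure extends rational closure for antecedents of finite rank. His priorities are the syntactic ranks by definition, whereas (b) refers to heights in the model itself. Statement (4) shows that these heights respect the ranks.
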